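# Three Neurons Suffice: Minimax Instrumental Variable Regression with a Fixed DeepGMM Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepGMM estimates a causal response function by playing a game against a neural critic of fixed architecture. It was introduced with a consistency guarantee only. Later work obtains optimal nonparametric rates by making the critic, or the first stage, rich enough to approximate the conditional mean of every residual. We show that this is unnecessary. With a critic of three ReLU neurons, DeepGMM attains the minimax rate of nonparametric instrumental variable regression up to a logarithm, in every dimension and for every polynomial degree of ill-posedness. Without tuning, this critic adapts to the smoothness, relevant directions and intrinsic dimension of the first stage. A fixed critic also matches, up to logarithms, the guarantee of the best one-hidden-layer critic of any width. The threshold is sharp. With two neurons, or with any fixed width and no variance weighting, every exact minimizer over a Sobolev ball can be polynomially suboptimal.

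## 1 Introduction

Suppose that we want a demand curve, and that prices respond to unobserved demand shocks. Regressing sales on price gives the wrong curve. An instrument, such as a shift in production cost, offers a remedy: the residual from the right curve is uncorrelated with every function of the instrument. The analyst must decide which of these infinitely many moment conditions to check.

Bennett, Kallus and Schnabel [6] leave this decision to a neural critic. Their method, DeepGMM, has two distinctive features. The critic ranges over a fixed architecture, which is not a linear space, and it pays a penalty for the variance of the moment that it selects. Their low-dimensional experiments use one hidden layer of twenty neurons. They prove consistency, assuming that the architecture identifies the response, and give no rate.

A fixed network cannot approximate a nonparametric class of first stages, so the usual route to optimal rates is closed. We show that DeepGMM achieves these rates anyway. The critic only needs to find one violated moment, and variance weighting lets it look in arbitrarily thin slabs of the instrument space. Our results are as follows.

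1. For any learner class, a small game value controls every bounded moment function, at a price given by a variance-weighted atomic norm (Theorem 1).
2. Three neurons give minimax rates up to a logarithm and adapt to unknown first-stage structure (Theorem 2 and Corollary 1).
3. A fixed critic competes with one-hidden-layer critics of all widths simultaneously (Theorem 3).
4. Two neurons do not suffice, and without weighting no fixed width suffices (Theorem 4).

## 2 Setup and Notation

We observe $n$ independent copies of $(X,Z,Y)$ satisfying
$$\mathbb E[Y-g_0(X)\mid Z]=0 .$$
The learner searches a class $\mathcal G$ and the critic searches a class $\mathcal F$. Write $\rho_g=Y-g(X)$, and write $\mathbb E_n$ for the sample average. Given a pilot $\tilde g$, the DeepGMM objective is
$$\Psi_n(g)=\sup_{f\in\mathcal F}\ \mathbb E_n[f(Z)\rho_g]-\tfrac14\mathbb E_n[f(Z)^2\rho_{\tilde g}^2].\tag{1}$$

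For a function $W$ of $Z$, let $T_Wh=\mathbb E[h(X)\mid W=\cdot\,]$, and let $T=T_Z$. The norm $\|\cdot\|$ is the $L^2$ norm under the data distribution, $\|\cdot\|_n$ is its empirical version, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Functions of $Z$ are considered on the support of $Z$. Suprema are assumed measurable, and $n$ is large. Constants $c,C$ may change between lines and may depend on the architecture and on the constants in the assumptions, but not on $n$ or $g$.

### 2.1 Existing guarantees for IV estimation

**Two-stage methods.** For a response of smoothness $s$ in dimension $p$, with ill-posedness of degree $a$, the minimax $L^2$ rate is $n^{-s/(2(s+a)+p)}$ [11]. Sieve methods attain it, and their dimension can be selected from data once an instrument basis is chosen [10]. Kim et al. [16] attain it up to logarithms with growing networks in both stages. They note that optimality of adversarial estimators was unresolved.

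**Adversarial methods.** The main theorem of Dikkala et al. [12] bounds $\|T(\hat g-g_0)\|$ by a critical radius plus the error with which the critic approximates $T(\mathcal G-g_0)$. Requiring this error to be small is called *closedness*. For a fixed network and a nonparametric first stage, it does not tend to zero. Bennett et al. [5] replace closedness by the requirement that the critic class contain a dual solution. The variational method of moments [4] establishes efficiency for finite-dimensional parameters.

**Small critics.** Two results are closest to ours. Theorem 2 of [12] permits an unweighted critic whose $\ell_1$-span contains the normalized projected errors. Our Theorem 1 builds on this duality idea, with a norm that accounts for variance. In density estimation, Gerber et al. [13] show that half-space discriminators give the exponent $\beta/(2\beta+d+1)$, against the optimal $\beta/(2\beta+d)$. They close the gap up to logarithms with an averaged discrepancy whose activation changes with $n$. We keep both the network and the objective (1) fixed.

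## 3 Methodology

### 3.1 Reading the objective as a family of tests

**Assumption 1 (Learner).** We have $|Y|\le1$, $g_0\in\mathcal G$, and $|g|\le1$ for all $g\in\mathcal G$.

**Assumption 2 (Critic).** The class $\mathcal F$ is bounded by one and has pseudo-dimension at most $V$, where $1\le V<\infty$. If $f\in\mathcal F$ and $|c|\le1$, then $cf\in\mathcal F$.

**Assumption 3 (Pilot).** One of the following holds.

- (a) The pilot in (1) is $\tilde g=g$.
- (b) The pilot is any data-dependent element of a fixed class $\tilde{\mathcal G}$. This class is bounded by one, is totally bounded in the supremum norm, and satisfies $\mathbb E[\rho_{g}^2\mid Z]\ge\sigma^2>0$ for all $g\in\tilde{\mathcal G}$.

**Lemma 1.** Under Assumptions 1–3, for all $f\in\mathcal F$ and $g\in\mathcal G$,
$$(\mathbb E_n[f\rho_g])^2\le4\,\Psi_n(g)\,\mathbb E_n|f| .$$

A critic supported on a small set is therefore held to a tighter tolerance. To exploit this, put
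$$\delta=\sqrt{V\log n/n},\qquad \nu(f)=(\mathbb E|f|+\delta^2)^{1/2},$$
and define the *cost* of a function $q$ of $Z$ by
$$\|q\|_*=\inf\Big\{\int\nu(f)\,d|\mu|(f):\ q=\int f\,d\mu(f)\Big\}.$$
Here $\mu$ ranges over finite signed measures on measurably parametrized subfamilies of $\mathcal F$. With $N_\infty$ denoting supremum-norm covering numbers, we measure the size of the learner class by
$$R_n=\delta+\inf_{0<\eta\le1}\Big\{\eta+n^{-1/2}\int_\eta^2\sqrt{\log N_\infty(\mathcal G,u)}\,du\Big\}.$$

**Theorem 1.** Under Assumptions 1–3, the following hold with probability at least $1-C/n$. First, $\Psi_n(g_0)\le C_0\delta^2$ for a constant $C_0$, which is universal under Assumption 3(a). Second, for all $g\in\mathcal G$ and all $q$ with $|q|\le1$,
$$\big|\mathbb E[q(Z)(g-g_0)(X)]\big|\le C\Big\{\big(\Psi_n(g)^{1/2}+\delta\big)\|q\|_*+R_n\|q\|+R_n^2\Big\}.\tag{2}$$

Call $g\in\mathcal G$ *accepted* if $\Psi_n(g)\le(C_0+1)\delta^2$. On the event of Theorem 1, any function that minimizes (1) to within $\delta^2$ is accepted.

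We now comment on the assumptions. By a *network critic* we mean all networks of a fixed ReLU or leaky ReLU architecture, with affine output layer, that are bounded by one. Such a class satisfies Assumption 2 [3]. We may add its pointwise limits, because this changes neither (1) nor the empirical covering numbers used in the proofs. Assumption 3(b) does not require a consistent pilot.

The learner class may grow with $n$. If its entropy is $O(u^{-\gamma})$ with $\gamma<2$, then $R_n\le C\delta$. If its entropy is $O(N\log(n/u))$, then $R_n\le C\sqrt{N\log n/n}$. In (2), $R_n$ multiplies $\|q\|$ and not the much larger $\|q\|_*$. This is why the complexities of the learner and the first stage will add rather than multiply.

### 3.2 Three neurons give minimax rates

Consider a network critic whose last hidden layer has at least three neurons. Let $\varphi(Z)$ be the input to that layer under any fixed choice of the earlier weights. For one hidden layer, $\varphi(Z)=Z$. A *feature* is any vector $W$ that is an affine function of $\varphi(Z)$.

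The hat function
$$\Lambda(t)=(t+1)_+-2t_++(t-1)_+$$
is, up to a constant factor, a second difference of the activation. So $\mathcal F$ contains $\Lambda(\lambda(u\cdot W-b))$ for every feature $W$ and all $\lambda,u,b$.

**Lemma 2.** Let $W\in\mathbb R^D$ be a bounded feature with any distribution. For $v\in H^{D+1}(\mathbb R^D)$ and $1\le\lambda\le\delta^{-2}$,
$$\|v(W)\|_*\le C\lambda^{D/2}\big(\|v\|_2+\lambda^{-D-1}\|v\|_{H^{D+1}}\big).$$

The factor $\lambda^{D/2}$ is the square root of the dimension of a sieve at resolution $1/\lambda$. Three neurons thus pay the usual sieve price at all resolutions at once.

Call a feature *$k$-regular* if it takes values in a set $M$ and has a density on $M$ bounded above and away from zero. Here $M$ is either the closure of a bounded Lipschitz domain in $\mathbb R^k$, or a compact smooth $k$-dimensional submanifold of $\mathbb R^D$ without boundary.

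**Theorem 2.** Let the last hidden layer have at least three neurons. On the event of Theorem 1, the following holds for every accepted $g$, every $k$-regular feature $W$ and all $\beta,L>0$. If $\|T_W(g-g_0)\|_{H^\beta(M)}\le L$, then
$$\|T_W(g-g_0)\|\le C\Big\{R_n+\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+k)}\Big\}.$$
The constant also depends on $M$, $\beta$, $L$ and the density bounds.

The estimator is not told $W$, $M$, $k$ or $\beta$. For example, if the instrument acts through $k$ unknown linear indices, the exponent involves $k$ and not the dimension of $Z$. Moreover, $W$ need not capture all the information in $Z$, and the remaining dependence of $X$ on $Z$ may be arbitrarily rough.

**Assumption 4 (Mild ill-posedness).** We have $X\in[0,1]^p$, and $\mathcal G$ lies in the ball of radius $L$ in $H^s([0,1]^p)$, with $s>p/2$. There are $a\ge0$, a $k$-regular feature $W$, and $\beta\ge k(s+a)/p$ such that, for all $h\in\mathcal G-g_0$,
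$$\|T_Wh\|_{H^\beta(M)}\le L,\qquad \|h\|_2\le L\|T_Wh\|^{s/(s+a)} .$$

**Corollary 1.** Let the last hidden layer have at least three neurons, and let Assumptions 1–4 hold. With probability at least $1-C/n$, every accepted $\hat g$ satisfies
$$\|\hat g-g_0\|_2\le C\Big(\frac{\log n}{n}\Big)^{s/(2(s+a)+p)} .$$
For sufficiently large $L$, every estimator has worst-case root mean squared error at least $cn^{-s/(2(s+a)+p)}$ under Assumptions 1 and 4, even with $W=Z$ and $T$ known.

The second inequality in Assumption 4 follows by interpolation from the usual link condition $\|T_Wh\|\ge c\|h\|_{H^{-a}}$ [11]. The first is a first-stage smoothness condition of the kind used in [16]. Neither asks the critic to approximate $T_Wh$.

### 3.3 A fixed critic competes with every width

Wide networks can exploit structure other than smoothness. We next show that a fixed critic captures this advantage too.

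Let $\mathcal N_K$ consist of the one-hidden-layer ReLU networks with $K$ neurons, with parameters bounded by $n^L$ and values bounded by $L$ on $[0,1]^d$. Define
$$\mathcal E_n(r)=R_n+\min_{1\le K\le n}\Big\{\inf_{\zeta\in\mathcal N_K}\|r-\zeta\|+\sqrt{K/n}\Big\}.$$
Up to logarithms, the minimum is the critic's contribution to the standard closedness bound when an oracle chooses the width.

**Theorem 3.** Let $Z$ have a density on $[0,1]^d$ bounded above and away from zero. On the event of Theorem 1, the following hold for every accepted $g$, with $r=T(g-g_0)$.

- (a) If the critic has one hidden layer with at least three neurons, then for each compact $S\subset(0,1)^d$,
$$\|r1_S\|\le C_S(\log n)^{d+1}\mathcal E_n(r).$$
- (b) If the critic has two hidden ReLU layers, the first with at least $2d+3$ neurons, then
$$\|r\|\le C(\log n)^{2d+1}\mathcal E_n(r).$$

For example, suppose that $r$ is a sum of boundedly many Lipschitz ridge functions in unknown directions. Then $\mathcal E_n(r)\le R_n+Cn^{-1/3}$ in every dimension.

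### 3.4 The third neuron and the weighting are necessary

Let $\mathcal G^\circ$ be a centered ball of mean-zero, $1$-periodic functions in $H^s$, with radius small enough that its members are bounded by $1/2$. Let $\mathcal F_m$ be the ReLU critic with one hidden layer of $m$ neurons.

**Theorem 4.** Fix $s>1/2$, $a\ge0$ and $m\ge1$. There is a distribution with scalar $X$ and $Z$ and with $g_0=0$ for which the following hold, taking $\mathcal G=\mathcal G^\circ$ and the ideal pilot $\tilde g=g_0$.

- (a) With the critic $\mathcal F_3$, with probability at least $1-C/n$, every accepted $\hat g$ satisfies
$$\|\hat g-g_0\|_2\le C(\log n/n)^{s/(2(s+a)+1)} .$$
- (b) Suppose either that $m\le2$ and the objective is (1) with critic $\mathcal F_m$, or that $m$ is arbitrary and the objective is $\sup_{f\in\mathcal F_m}\mathbb E_n[f\rho_g]$. For all large $n$, with probability at least $c$, every exact minimizer $\hat g$ satisfies
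$$\|\hat g-g_0\|_2\ge c\,(n\log n)^{-s/(2(s+a)+2)} .$$

Part (b) concerns a fixed distribution and a full Sobolev ball. Neither more accurate minimization nor a tie-breaking rule can avoid it.

The failure comes from overidentification. Noise at uninformative values of the instrument occupies all the neurons. The learner then lowers the objective by adding oscillations that the critic gains too little from exposing. A variance-weighted hat makes exposing them worthwhile.

## 4 Practical Considerations

**Choosing the critic.** The upper bounds require no growth schedule for the architecture. They cover the twenty-neuron leaky ReLU architecture of [6]. In a deeper critic, the earlier layers need only be able to represent a useful feature. The weights of the last hidden layer must be allowed to become large, because they set the width of the slabs.

**Choosing the learner class.** The threshold $C_0\delta^2$ does not depend on $\mathcal G$ or $T$. Given nested classes $\mathcal G_1\subset\dots\subset\mathcal G_J$, return an accepted function from the first class that contains one. If $g_0\in\mathcal G_j$, then with probability at least $1-C/n$ the output lies in $\mathcal G_j$ and satisfies all our upper bounds for that class. This is a discrepancy principle, as studied for IV estimation in [20].

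**Neural learners.** The objective is $2$-Lipschitz in the supremum norm. It therefore suffices to minimize over a $\delta^2/2$-dense subset of $\mathcal G$, which may be a class of networks.

**Other moment models.** Theorems 1–3 use the residuals $\rho_g$ only through their bound, their covering numbers and the restriction $\mathbb E[\rho_{g_0}\mid Z]=0$. They hold for nonlinear residuals with $\mathbb E[\rho_g\mid W]$ in place of $T_W(g_0-g)$.

## 5 Conclusions

**Other related literature and future work.** Testing normalized local averages at all scales goes back to Nemirovski [17] in regression; see also [15]. Armstrong [1] showed that variance weighting improves rates for conditional moment inequalities. Our representation by hats is a form of the ridgelet transform. The concentration of ridgelet coefficients near a hyperplane singularity is due to Candès [9], and Wang [21] uses a related single-neuron estimate for approximation lower bounds.

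Our results assume bounded outcomes and a well-specified learner class. They concern the value of the game, and do not show that gradient methods find a good solution. We do not know whether the logarithms are needed, or whether Theorem 3(a) extends to the boundary.

**Conclusions.** DeepGMM with a fixed architecture is a rate-optimal nonparametric estimator up to a logarithm. Among one-hidden-layer ReLU critics, three neurons are the minimum for which this holds, and the variance penalty cannot be dropped.

## A Omitted Proofs

### Proof of Lemma 1

Let $x=\mathbb E_n[f\rho_g]$ and $y=\mathbb E_n|f|$, so that $|x|\le2y$. We may assume $y>0$. Since $\mathbb E_n[f^2\rho_{\tilde g}^2]\le4y$, the critic $xf/(2y)\in\mathcal F$ earns at least $x^2/(2y)-x^2/(4y)=x^2/(4y)$. ∎

### Proof of Theorem 1

We use a standard ratio inequality [2, 14]. Suppose that a class $\mathcal H$ is bounded by $4$ and has empirical $L^2$ entropy at most $CV\log(C/u)$ at scale $u$, for every sample. Then, with probability at least $1-1/n$,
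$$|(\mathbb E_n-\mathbb E)h|\le C(\delta\|h\|+\delta^2)\quad\text{for all }h\in\mathcal H.\tag{3}$$
This applies to $|f|$, $f^2$, $f\rho_g$ and $f^2\rho_g^2$ as $f$ ranges over $\mathcal F$, for each fixed $g$. For the nonnegative classes it gives $\frac12\mathbb Eh-C\delta^2\le\mathbb E_nh\le2\mathbb Eh+C\delta^2$. In particular,
$$\mathbb E_n|f|\le C\nu(f)^2\quad\text{for all }f\in\mathcal F.\tag{4}$$

**The value at $g_0$.** Under Assumption 3(a), inequality (3) bounds the payoff of $f$ by
$$C\delta\|f\rho_{g_0}\|-\tfrac18\|f\rho_{g_0}\|^2+C\delta^2\le C_0\delta^2 .$$
Under Assumption 3(b), fix a finite $\sigma/4$-net of $\tilde{\mathcal G}$, and let $g'$ be a net point nearest to $\tilde g$. Then $\rho_{\tilde g}^2\ge\rho_{g'}^2/2-\sigma^2/16$. Applying (3) at each net point gives
$$\mathbb E_n[f^2\rho_{\tilde g}^2]\ge\sigma^2\|f\|^2/8-C\delta^2 .$$
The payoff is thus at most $C\delta\|f\|-\sigma^2\|f\|^2/32+C\delta^2\le C_0\delta^2$.

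**A uniform deviation bound.** For $t\ge R_n^2$, define
$$Q_t=\{q:\ |q|\le1,\ \delta\|q\|_*\le t,\ R_n\|q\|\le t\},\qquad S_t=\sup_{q\in Q_t,\,g\in\mathcal G}|(\mathbb E_n-\mathbb E)q\rho_g| .$$
We claim that $\mathbb ES_t\le Ct$. For independent standard Gaussians $\xi_i$, let $w(Q)=\mathbb E_\xi\sup_{q\in Q}|n^{-1}\sum_i\xi_iq(Z_i)|$.

The class $\mathcal F'=\{f/\nu(f):f\in\mathcal F\}$ is contained in $\delta^{-1}\mathcal F$. On the event (4), its empirical radius is at most $C$. Dudley's bound then gives
$$w(\mathcal F')\le Cn^{-1/2}\int_0^C\sqrt{V\log(C/(\delta u))}\,du\le C\delta .$$
By the definition of cost, $w(Q_t)\le(t/\delta)w(\mathcal F')\le Ct$ on that event. Off the event, $w(Q_t)\le1$. Since $1/n\le t$, we obtain $\mathbb Ew(Q_t)\le Ct$.

Let $B_n=\sup_{q\in Q_t}\|q\|_n$. Symmetrization and contraction give
$$\mathbb EB_n^2\le t^2/R_n^2+Ct\le Ct^2/R_n^2 .$$

Now symmetrize $S_t$. Choose $\eta$ to attain the infimum in $R_n$ within $\delta$, and let $\mathcal G'$ be a minimal $2\eta$-net of $\mathcal G$. Replacing $\mathcal G$ by $\mathcal G'$ changes the Rademacher average by at most $2\eta B_n$. On $Q_t\times\mathcal G'$,
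$$\|q\rho_g-q'\rho_{g'}\|_n\le2\|q-q'\|_n+B_n\|g-g'\|_\infty .$$
Generic chaining with product partitions [19] therefore bounds the conditional Rademacher average by
$$Cn^{-1/2}\big\{\gamma_2(Q_t,\|\cdot\|_n)+B_n\gamma_2(\mathcal G',\|\cdot\|_\infty)\big\}+2\eta B_n .$$
The majorizing measure theorem [19] gives $n^{-1/2}\gamma_2(Q_t,\|\cdot\|_n)\le Cw(Q_t)$. The entropy integral gives $n^{-1/2}\gamma_2(\mathcal G',\|\cdot\|_\infty)\le CR_n$. Hence $\mathbb ES_t\le C(t+R_n\mathbb EB_n)\le Ct$, as claimed.

The functions $q\rho_g$ are bounded by $2$ and have norm at most $2t/R_n$. By Bousquet's inequality [8], with probability at least $1-n^{-2}$,
$$S_t\le2\mathbb ES_t+C\delta t/R_n+C\delta^2\le Ct .$$
Take a union bound over the $O(\log n)$ values $t=2^jR_n^2\le8$. Deviations never exceed $4$, so for all $g\in\mathcal G$ and $|q|\le1$,
$$|(\mathbb E_n-\mathbb E)q\rho_g|\le C(\delta\|q\|_*+R_n\|q\|+R_n^2).$$

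**Conclusion.** Lemma 1 and (4) give $|\mathbb E_n[f\rho_g]|\le C\Psi_n(g)^{1/2}\nu(f)$. Integrating over a representation of $q$ gives $|\mathbb E_n[q\rho_g]|\le C\Psi_n(g)^{1/2}\|q\|_*$. Finally, $\mathbb E[q\rho_g]=\mathbb E[q(Z)(g_0-g)(X)]$. ∎

### Proof of Lemma 2

Suppose first that the Fourier transform $\hat v$ is supported in $|\xi|\le\lambda$, for any $\lambda\ge1$. The transform $\hat\Lambda(\tau)=(\sin(\tau/2)/(\tau/2))^2$ exceeds $1/2$ on $[-1,1]$. For $u\in\mathbb S^{D-1}$ and $b\in\mathbb R$, define the real-valued function
$$A(u,b)=\frac1{2(2\pi)^D}\int_{-\lambda}^{\lambda}\frac{|\tau|^{D-1}\hat v(\tau u)}{\hat\Lambda(\tau/\lambda)}e^{i\tau b}\,d\tau .\tag{5}$$
When $D=1$, the sphere carries counting measure. Fourier inversion in polar coordinates, and Plancherel's theorem in $b$, give
$$v(w)=\lambda\iint A(u,b)\Lambda(\lambda(u\cdot w-b))\,db\,du,\qquad\|A\|_2\le C\lambda^{(D-1)/2}\|v\|_2 .\tag{6}$$

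Since $W$ is bounded, only $|b|\le C$ contributes. Write $f_{u,b}=\Lambda(\lambda(u\cdot W-b))$. Whatever the distribution of $W$, we have $\int\mathbb Ef_{u,b}\,db=1/\lambda$. Therefore
$$\int_{|b|\le C}\nu(f_{u,b})^2\,db\le1/\lambda+C\delta^2 .$$
Cauchy–Schwarz now gives
$$\|v(W)\|_*\le C\lambda^{D/2}(1+\lambda\delta^2)^{1/2}\|v\|_2 .\tag{7}$$

For general $v$, split the spectrum into the ball $|\xi|\le\lambda$ and the shells $2^{j-1}\lambda<|\xi|\le2^j\lambda$, $j\ge1$. The resulting series converges uniformly. The piece on shell $j$ has norm at most $C(2^j\lambda)^{-D-1}\|v\|_{H^{D+1}}$. By (7) and $\lambda\delta^2\le1$, its cost is at most
$$C2^{-j(D+1)/2}\lambda^{D/2}\lambda^{-D-1}\|v\|_{H^{D+1}} .$$
Summing proves the lemma. ∎

### Proof of Theorem 2

Let $r=T_W(g-g_0)$, so that $|r|\le2$. Fix an integer $\ell\ge\beta/2$, and for $\lambda\ge1$ put
$$P_\lambda=I-(I-e^{\Delta/\lambda^2})^\ell ,$$
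where $\Delta$ is the Laplacian on $\mathbb R^k$ or on the manifold $M$. The heat semigroup contracts $L^\infty$, so $P_\lambda$ has norm at most $2^\ell$ there. For $x\ge0$ we have $(1-e^{-x})^\ell\le x^{\beta/2}$ and $1-(1-e^{-x})^\ell\le\ell e^{-x}$. The spectral theorem thus gives
$$\|I-P_\lambda\|_{H^\beta\to L^2}\le C\lambda^{-\beta},\qquad\|P_\lambda\|_{L^2\to H^i}\le C_i\lambda^i\quad(i\ge0).$$

If $M$ is a domain, extend $r$ by Stein's operator [18]. This operator is simultaneously bounded on $L^2$, $L^\infty$ and $H^\beta$. Let $v$ be $P_\lambda$ applied to the extension, and put $D=k$.

If $M$ is a manifold, let $\pi$ be the nearest-point projection on a tubular neighborhood, and set
$$v(w)=(P_\lambda r)(\pi w)\,\chi(\lambda^2|w-\pi w|^2).$$
Here $\chi$ is smooth, $\chi(0)=1$, and its support is small enough that $v$ extends smoothly by zero. The support of $v$ has thickness $O(1/\lambda)$ in each of the $D-k$ normal directions. Derivatives of order $i$ of the cutoff are $O(\lambda^i)$.

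In both cases, $|v(W)|\le C$, $\|v(W)\|\le C\|r\|$, $\|v(W)-r(W)\|\le C\lambda^{-\beta}$, and
$$\|v\|_2+\lambda^{-D-1}\|v\|_{H^{D+1}}\le C\lambda^{-(D-k)/2}\|r\| .$$
For $\lambda\le\delta^{-2}$, Lemma 2 gives $\|v(W)\|_*\le C\lambda^{k/2}\|r\|$. Applying (2) to $v(W)/C$ yields
$$\|r\|^2\le C(\lambda^{-\beta}+\delta\lambda^{k/2}+R_n)\|r\|+CR_n^2 .$$
Take $\lambda=\delta^{-2/(2\beta+k)}$ and solve this quadratic inequality. ∎

### Proof of Corollary 1

For $s>p/2$, the supremum-norm entropy of a Sobolev ball is $O(u^{-p/s})$ [7]. Hence $R_n\le C\delta$. Theorem 2 gives $\|T_W(\hat g-g_0)\|\le C\delta^{2(s+a)/(2(s+a)+p)}$, and Assumption 4 converts this into the upper bound.

For the lower bound we use the usual hypercube construction. Let $Z$ be uniform on $[0,1]^p$ and let $X=Z+U\bmod1$. Here $U$ is independent of $Z$ and has the Bessel kernel law
$$\mathbb Ee^{2\pi ij\cdot U}=(1+|j|^2)^{-a/2},\tag{8}$$
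with $U=0$ when $a=0$. Take $\mathcal G$ to be a periodic Sobolev ball whose members are bounded by $1/2$. Given $(X,Z)$, let $Y\in\{-1,1\}$ have mean $Tg_0(Z)$. The moment restriction holds. Assumption 4 holds with $k=p$ and $\beta=s+a$, by Hölder's inequality for Fourier coefficients.

For small $c$, the functions
$$g_\omega(x)=cJ^{-s-p/2}\sum_{j\in\{J+1,\dots,2J\}^p}\omega_j\cos(2\pi j\cdot x),\qquad\omega_j\in\{0,1\},$$
lie in $\mathcal G$. Changing one $\omega_j$ gives sample laws with Kullback–Leibler divergence at most $Cc^2nJ^{-2(s+a)-p}$. With $J\asymp n^{1/(2(s+a)+p)}$, Assouad's lemma bounds the worst-case mean squared error below by a constant times $J^{-2s}$. ∎

### Proof of Theorem 3

**Localization.** Let $B$ be an axis-parallel box whose concentric double $B^+$ lies in the cube, and let $\omega$ be the volume of $B^+$. We will prove
$$\|r1_B\|\le C(\log n)^{d+1}\mathcal E_n(r),\tag{9}$$
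with $C$ depending on $B$ only in case (a).

This suffices. In case (a), finitely many such boxes cover $S$. In case (b), take products of the intervals $[2^{-j-1},2^{-j}]$, $1\le j\le\lceil\log_2n\rceil$, and their reflections about $1/2$. These $O(\log^dn)$ boxes cover all but probability $O(1/n)$, and we sum the squares of (9).

We may assume $\omega\ge\delta^2$, since otherwise (9) follows from $|r|\le2$. Let $\Omega$ be the whole cube in case (a), and let $\Omega=B^+$ in case (b). In either case $1_\Omega$ times any hat belongs to $\mathcal F$. In case (b), it is the pointwise limit, as $t\to\infty$, of
$$\big(\Lambda(u\cdot z-b)-t\operatorname{dist}_{\ell_1}(z,B^+)\big)_+ ,$$
and the distance uses $2d$ neurons.

Use affine coordinates $y$ in which $B=[-1,1]^d$. Then $\Omega$ has diameter at most $C$, and the density on $\Omega$ is comparable to $\omega$. For unit $u$ and $1\le\lambda\le\omega/\delta^2$,
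$$\nu\big(1_\Omega\Lambda(\lambda(u\cdot y-b))\big)^2\le C\omega/\lambda .\tag{10}$$

**The test function.** Call a function *Gevrey* if its derivatives of order $\ell$ are bounded by $C^{\ell+1}\ell^{2\ell}$. Choose a Gevrey cutoff $0\le\chi\le1$ that equals one on $B$ and is supported inside $B^+$. Choose also a radial Gevrey function $\vartheta$ that equals one on $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$.

Fix $K\le n$ and $\zeta\in\mathcal N_K$, and set $v=\chi\zeta$. Let $v^\lambda$ have Fourier transform $\vartheta(\xi/\lambda)\hat v(\xi)$. Let $\lambda_*$ be the largest power of two not exceeding $\omega/\delta^2$, and put $q=1_\Omega v^{\lambda_*}$. Then $|q|\le C$.

On each line through $B^+$, the bounded function $\zeta$ has at most $K+1$ affine pieces. Hence $\|\nabla v\|_{L^1}\le CK$ and $\|v-v^{\lambda_*}\|_{L^1}\le CK/\lambda_*$. It follows that
$$\mathbb E|q-\chi\zeta|\le CK\delta^2,\qquad\|q-\chi\zeta\|\le C\sqrt K\,\delta .\tag{11}$$

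**Concentration of coefficients.** Write $v^{\lambda_*}=\sum_\lambda v_\lambda$ over dyadic $1\le\lambda\le\lambda_*$, where $v_1=v^1$ and $v_\lambda=v^\lambda-v^{\lambda/2}$ otherwise. By Plancherel's theorem, $\sum_\lambda\|v_\lambda\|_2^2\le C\|v\|_2^2$. For $\lambda\ge2$, the coefficient function (5) of $v_\lambda$ is
$$A_\lambda(u,b)=\lambda^d\int v(y)\,\kappa(\lambda(b-u\cdot y))\,dy ,$$
where $\hat\kappa$ is a fixed Gevrey function supported in $1/4\le|\tau|\le1$. Consequently $|\kappa(x)|\le C(C\ell^2/|x|)^\ell$ for every $\ell$, and $\kappa$ has an $\ell$-th antiderivative bounded by $C4^\ell$. Only $|b|\le C$ matters.

On $B^+$, the network $\zeta$ is an affine function plus at most $K$ neurons $(e\cdot y-b_0)_+$ with $|e|=1$ and $|b_0|\le C$. All coefficients are at most $n^C$. For an affine function $h$ with bounded coefficients, integrating by parts $\ell$ times along $u$ gives
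$$\Big|\int\chi h\,\kappa(\lambda(b-u\cdot y))\,dy\Big|\le C(C\ell^2/\lambda)^\ell .\tag{12}$$
For a neuron, let $\eta\le C$ be the distance from $(u,b)$ to $\{\pm(e,b_0)\}$. We claim that
$$\Big|\int\chi\,(e\cdot y-b_0)_+\,\kappa(\lambda(b-u\cdot y))\,dy\Big|\le C\Big(\frac{C\ell^2}{\lambda\eta}\Big)^\ell .\tag{13}$$

Fix a small constant $c_0$. If the component of $u$ orthogonal to $e$ has length at least $c_0\eta$, integrate by parts along that component. The neuron is constant in this direction, so (13) follows.

Otherwise $|u-\varsigma e|\le2c_0\eta$ for some sign $\varsigma$, and hence $|b-\varsigma b_0|\ge\eta/2$. If $c_0$ is small enough, $e\cdot y-b_0$ then has constant sign on $\{y\in B^+:|b-u\cdot y|\le\eta/4\}$. On this set the neuron agrees with an affine function, to which (12) applies. The difference is bounded, and vanishes on $B^+$ unless $|\lambda(b-u\cdot y)|\ge\lambda\eta/4$. The decay of $\kappa$ proves (13).

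Take $\ell=\lceil C'\log n\rceil$ and $t=C'\ell^2$, with $C'$ large. For $\lambda\ge t$, (12) and (13) give $|A_\lambda|\le n^{-3}$ outside $2K$ balls of radius $t/\lambda$ in $\mathbb S^{d-1}\times\mathbb R$. These balls have total measure at most $CK(t/\lambda)^d$. For $\lambda<t$, the entire relevant parameter set satisfies this measure bound.

**Cost and conclusion.** By (6), (10) and Cauchy–Schwarz,
$$\|1_\Omega v_\lambda\|_*\le C\lambda\Big(\frac\omega\lambda\Big)^{1/2}\Big(\frac{Kt^d}{\lambda^d}\Big)^{1/2}\lambda^{(d-1)/2}\|v_\lambda\|_2+Cn^{-2}.$$
The powers of $\lambda$ cancel. Summing over the $O(\log n)$ scales, and using $\sqrt\omega\|v\|_2\le C\|\chi\zeta\|$, gives
$$\|q\|_*\le C\sqrt K(\log n)^{d+1/2}\|\chi\zeta\|+C/n .$$

Put $x^2=\mathbb E[\chi r^2]$ and $\alpha=\|r-\zeta\|$. Then $\|\chi\zeta\|\le x+\alpha$. By (11) and $|r|\le2$, we have $\mathbb E[qr]\ge x^2-\alpha x-CK\delta^2$. Substituting into (2) gives
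$$x^2\le C(\Gamma x+\Gamma^2),\qquad\Gamma=\alpha+R_n+\sqrt K\,\delta(\log n)^{d+1/2}.$$
Thus $\|r1_B\|\le x\le C\Gamma$. Minimizing over $\zeta$ and $K$ proves (9). ∎

### Proof of Theorem 4

**The distribution.** Let $I=[-2,2]$ and $\mathcal A=\{-4,-3\}\cup\{3,4,\dots,m+4\}$.

- With probability $1/2$, draw $Z$ uniformly from $I$ and put $X=|Z|+U\bmod1$, with $U$ as in (8).
- Otherwise, draw $Z$ uniformly from $\mathcal A$, and draw $X$ independently and uniformly from $[0,1]$.

Let $Y$ be an independent uniform sign. Then $g_0=0$, the weights $\rho_{\tilde g}^2$ equal one, and $X$ is uniform. For $g\in\mathcal G^\circ$, the function $Tg$ vanishes on $\mathcal A$. On $I$ it equals $r(|z|)$, where $r$ is periodic with mean zero and $\|r\|_{H^{s+a}}\le C$.

**Part (a).** Let $0\le\chi\le1$ be smooth, supported in $(0,2)$, and equal to one on $[1/2,3/2]$. Put $q=\chi P_\lambda r$, where $P_\lambda$ acts on the circle. Taking norms of $r$ over one period,
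$$\mathbb E[q(Z)g(X)]\ge\tfrac18\|r\|_2^2-C\lambda^{-s-a}\|r\|_2 .$$
Lemma 2 gives $\|q\|_*\le C\lambda^{1/2}\|r\|_2$. Also $|q|\le C$, $\|q\|\le C\|r\|_2$ and $R_n\le C\delta$. As in Theorem 2, an accepted $g$ has $\|r\|_2\le C\delta^{2(s+a)/(2(s+a)+1)}$. Hölder's inequality gives $\|g\|_2\le C\|r\|_2^{s/(s+a)}$, which proves (a).

**Part (b), step 1: uninformative moments.** Let $\mathcal B$ consist of the indicators of the points of $\mathcal A$ and the two functions $1_I(z)$ and $z1_I(z)$. For $\psi\in\mathcal B$, put
$$w_\psi(g)=\sqrt n\,\mathbb E_n[\psi(Z)g(X)].$$
This has mean zero for every mean-zero $g$, by the symmetry and periodicity of $Tg$. For each nonconstant element $e$ of the real orthonormal Fourier basis, $\mathbb Ew_\psi(e)^2\le4$.

Split the Fourier series of $g$ at a deterministic frequency $H\ge1$. Apply Cauchy–Schwarz to both parts, using the $H^s$ bound for the high frequencies. Markov's inequality then shows that, with probability at least $9/10$,
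$$\max_\psi|w_\psi(g)|\le C\big(H^{1/2}\|g\|_2+H^{1/2-s}\big)\quad\text{for all }g\in\mathcal G^\circ,\tag{14}$$
where $C$ does not depend on $H$.

**Step 2: a competitor.** Write $w_*$ for the functional belonging to the point $z=5$. Let $J=\lceil(n\log n)^{1/(2(s+a+1))}\rceil$, $e_j(x)=\sqrt2\cos(2\pi jx)$ and $\xi_j=w_*(e_j)$. For a small constant $c_1$, define
$$\gamma=c_1J^{-s-1/2}\sum_{J<j\le2J}\xi_je_j .$$
The sum $\sum_j\xi_j^2$ has mean $J\,\mathbb P(Z=5)$. Expanding it over pairs of observations, the diagonal part has variance $O(J^2/n)$ and the off-diagonal part has variance $O(J)$. So, with probability tending to one,
$$\gamma\in\mathcal G^\circ,\qquad\|\gamma\|_2\le CJ^{-s},\qquad w_*(\gamma)\asymp J^{1/2-s}.\tag{15}$$

For $0\le z\le2$,
$$\int_0^zT\gamma=J^{-s-a-3/2}\sum_{J<j\le 2J}\theta_j\xi_j\sin(2\pi jz)$$
with deterministic $|\theta_j|\le C$. For fixed $z$, the last sum is a sum of $n$ independent centered variables, each $O(J/\sqrt n)$, with total variance $O(J)$. Its derivative in $z$ is bounded by a power of $n$. Bernstein's inequality on a polynomially fine grid therefore bounds its supremum by $O_p(\sqrt{J\log n})$. By the choice of $J$, we get $\sup_z|\int_0^zT\gamma|=O_p(n^{-1/2})$.

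Now condition on which observations have $Z=5$ and on their values of $X$. This fixes $\gamma$, and the other observations remain independent and identically distributed. Chebyshev's inequality and the uniform deviation bound for intervals give
$$w_\psi(\gamma)=O_p(J^{-s})\quad(\psi\ne1_{\{5\}}),\qquad\sup_{I'\subset I}\sqrt n\,\big|\mathbb E_n[1_{I'}(Z)\rho_\gamma]\big|=O_p(1),\tag{16}$$
where $I'$ ranges over intervals.

Fix constants so that, with probability at least $9/10$, the bounds (15) and (16) hold and the empirical frequencies $\hat p_z$, $z\in\mathcal A$, are within $n^{-1/3}$ of their limits. On this event, summation by parts gives
$$\sqrt n\,|\mathbb E_n[1_If\rho_\gamma]|\le C_m\sup_I|f|\tag{17}$$
for every continuous piecewise affine $f$ with at most $m$ knots.

**Step 3: noise occupies every neuron.** Let $f^\circ$ equal $-1$ on $(-\infty,4]$ and linearly interpolate the values $f^\circ(4+i)=(-1)^{i+1}$, $0\le i\le m$. It has $m$ knots and belongs to $\mathcal F_m$.

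Any $m$-neuron network within $1/4$ of $f^\circ$ on $\mathcal A$ is affine on $I$. Indeed, its average slopes on $[3,4],[4,5],\dots,[m+3,m+4]$ are within $1/2$ of $0,2,-2,2,\dots$. Its derivative must therefore alternately rise and fall at least $m$ times in $(3,m+4)$, which uses all its knots.

Let $y_z=\sqrt n\,\mathbb E_n[1_{\{z\}}(Z)Y]$, and let $t$ be a large constant. The constants $C$ in the next two paragraphs do not depend on $t$.

*Unweighted objective.* Suppose that $|y_z-tf^\circ(z)|\le1$ for all $z\in\mathcal A$. By (15)–(17), $\sqrt n$ times the payoff of $f$ against $\gamma$ is $t\sum_zf^\circ(z)f(z)+O(1)$. Any critic doing at least as well as $f^\circ$ thus satisfies $\sum_z|f(z)-f^\circ(z)|\le C/t$.

*Weighted objective, $m\le2$.* Write critics as $\bar f/\sqrt n$, and put $\bar f^\circ=t(f^\circ+1)$. Suppose that $|y_z-\hat p_z\bar f^\circ(z)/2|\le1$ for all $z\in\mathcal A$. Every knot of $\bar f$ is its leftmost or its rightmost one. The value at a knot in $(-3,3)$ is therefore obtained by affine extrapolation from $\{-4,-3\}$ or from $\{3,4\}$, and so
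$$\sup_I|\bar f|\le13\max_{\mathcal A}|\bar f| .$$
This is the step that fails for three neurons. By (17), $n$ times the payoff against $\gamma$ is at most
$$\tfrac14\sum_z\hat p_z\bar f^\circ(z)^2-\tfrac14\sum_z\hat p_z\big(\bar f(z)-\bar f^\circ(z)\big)^2+C\max_{\mathcal A}|\bar f| .$$
The critic $\bar f^\circ/\sqrt n$ is feasible for large $n$ and vanishes on $I$. Its rescaled payoff is at least $\frac14\sum_z\hat p_z\bar f^\circ(z)^2-Ct$. Any critic doing at least as well thus has $\max_{\mathcal A}|\bar f-\bar f^\circ|\le C\sqrt t$. Equivalently, $\bar f/t-1$ is within $C/\sqrt t$ of $f^\circ$ on $\mathcal A$.

Fix $t$ large enough for both cases. Let $\mathcal F^*$ be the set of critics, rescaled in the weighted case, that do at least as well against $\gamma$ as the reference critic. Its members are affine on $I$, are bounded by a constant $C_t$, and have value at least $3/4$ at $z=5$.

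The events in steps 1 and 2 do not involve the outcomes observed at points of $\mathcal A$. Conditionally on all other data, the $y_z$ are independent normalized sums of signs. By the central limit theorem, the condition imposed on them has conditional probability at least $c_t>0$ for large $n$.

**Step 4: every minimizer is far from $g_0$.** Let $\Upsilon(g)$ be the supremum of the rescaled payoff over $\mathcal F^*$. It is at most the rescaled objective, with equality at $\gamma$. Every exact minimizer $\hat g$ therefore has $\Upsilon(\hat g)\le\Upsilon(\gamma)$.

Each member of $\mathcal F^*$ is a linear combination of the functions in $\mathcal B$ with coefficients bounded by $C_t$. Its payoff at $g$ is its payoff at $0$ minus the same combination of the $w_\psi(g)$. Hence
$$\Upsilon(0)-C_t\max_\psi|w_\psi(\hat g)|\le\Upsilon(\hat g)\le\Upsilon(\gamma)\le\Upsilon(0)-\tfrac34w_*(\gamma)+C_tJ^{-s}.$$
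By (15), $\max_\psi|w_\psi(\hat g)|\ge c_2J^{1/2-s}$ for some $c_2>0$ and all large $n$.

In (14), take $H=C_3J$, with $C_3$ so large that $CH^{1/2-s}\le c_2J^{1/2-s}/2$. This is possible because $s>1/2$, and neither $t$ nor $c_2$ depends on $H$. We conclude that
$$\|\hat g\|_2\ge cJ^{-s}\ge c\,(n\log n)^{-s/(2(s+a)+2)}$$
with probability at least $4c_t/5$. ∎
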